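\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}{\frac1T\int_0^T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\thr}{\mathrm{th}}
\newcommand{\argmin}{\mathop{\arg\min}}

\title{Entrywise Optimal Estimation of Temporal Point Process Graphical Models from Clean or Corrupted Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
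\maketitle

\begin{abstract}
A temporal point process graphical model describes how $p$ streams of events excite and inhibit each other through a nonlinear link. Lyu, Wang and Lin estimated its transfer matrix from one exactly observed stationary trajectory, with error bounds that grow with the degree of the graph. In this paper, we estimate all entries simultaneously with error $O(\sqrt{\log p/T}+\epsilon)$, where $T$ is the observation time and an adversary may insert or delete $\epsilon T$ events on every node. Both terms are minimax optimal. The absolute row and column sums of the transfer matrix are bounded by an arbitrary constant, and no sparsity, stationarity, mixing or eigenvalue condition is needed. The estimator solves two convex programs per node and does not use $\epsilon$. After thresholding, it attains the optimal rate in every row-wise $\ell_q$ norm and recovers the signed graph in a time that depends on the weakest edge but not on the degree.

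keywords: graphical models; nonlinear Hawkes processes; high-dimensionality; robust estimation; minimax rates
\end{abstract}

\section{Introduction}

Spike trains, social interactions and market orders are recorded as event times on the nodes of a network, and the usual scientific question is which node acts on which. An answer requires an accurate estimate of each single edge. It should also survive errors in the record. Spike sorting, for instance, misses some spikes of every neuron and adds false ones, and these errors depend on what the other neurons are doing. In a large network, almost every time window then contains an error somewhere, so discarding bad windows is not an option.

\citet{LWL} proposed the temporal point process graphical model for such data, together with a convex loss. Their Theorem 1 concerns the $\ell_1$-penalized minimizer for an exactly observed stationary process under eigenvalue conditions. With $s$ of the order of the maximum degree and $\lambda_T\asymp\sqrt{\log(p\vee T)/T}$, it bounds the normalized Frobenius error by $O(\sqrt s\lambda_T)$ and the $\|\cdot\|_\infty$ error by $O(s\lambda_T)$. For a single entry, the best bound that their proof gives is $O(\sqrt s\lambda_T)$.

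In this article, we strengthen that theorem in three ways. First, we remove the degree from the entrywise bound. The rate $\sqrt{\log p/T}$ holds even for dense graphs, and their two rates for the transfer matrix follow by thresholding. Second, we allow $\epsilon T$ arbitrary insertions and deletions on every node, and we show that their exact price is an additive term of order $\epsilon$. Third, we assume nothing about the long-run behavior of the process. In exchange, we bound the weighted degrees and require some regularity of the links and kernels. These conditions hold for all the models that \citet{LWL} simulate.

There is a large literature on high-dimensional Hawkes processes. \citet{Hansen} and \citet{Bacry} proved oracle inequalities for penalized least squares in the linear case, and \citet{Baars} treated a spatial version. \citet{Chen} and \citet{Cai} allowed inhibition under contraction conditions. \citet{WKS} constructed tests for single coefficients of a sparse stationary linear process, also under bounds on row and column sums. \citet{Link} showed that time of order $\log p$ is necessary and sufficient to recover a stationary linear network with fixed degree and weak coupling. \citet{MS} recovered the undirected graph of a non-stationary process in polylogarithmic time. All of these works assume an exact record, and we do not know of an earlier entrywise bound for the nonlinear model that is free of the degree, even for $\epsilon=0$.

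Spurious and missing events were studied by \citet{LH} and \citet{ZFY}, though not for high-dimensional networks. The closest robustness result is that of \citet{LT}, who obtained entrywise errors of the form $\sqrt{\log p/n}+\epsilon$ for Gaussian graphical models with independent samples and cellwise contamination. A Gaussian model is determined by pairwise covariances, which can be estimated robustly one at a time. Our model has no such reduction. Sample splitting does not help either, because the adversary sees the whole trajectory.

Our method builds on several known ideas. We correct a pilot estimator so that only products of its errors remain, as in \citet{ZZ} and \citet{DML}, and we control the estimating equations in the maximum norm, as in \citet{CT}. Likelihood ratios were used to represent interventions on counting processes by \citet{Roy}. Our couplings come from \citet{BM}, the replacement of mixing by conditioning on the past from \citet{HRW}, and the form of our condition on the link from \citet{Bach}. The new ingredient is a family of bounded instruments, each a difference of two likelihood ratios, for which the linearized estimating equations are diagonally dominant whatever the past.

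Section 2 describes the model and the corruption. Section 3 contains the estimator, the main theorem and the lower bound. Section 4 treats inexact computation, and Section 5 lists open questions. All proofs are in the Appendix.

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|_q$ for the $\ell_q$ norm and $\|\cdot\|_F$ for the Frobenius norm. For $\Delta=(\Delta_0,\dots,\Delta_p)$ we put $\Delta_\circ=(\Delta_1,\dots,\Delta_p)$. A star marks a true parameter. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the number $K$ and the function $g$ of Assumption \ref{A1}, and may differ between occurrences.

\section{The Temporal Point Process Graphical Model}

Let $p\ge2$ and let $T\ge1$ be an integer. We take the length of the memory as the unit of time. Consider simple point processes $N_1,\dots,N_p$ without common points. Given known links $h_j$ and known kernels $\kappa_{j,k}$, the intensity of $N_j$ on $(-2,T]$ is
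\begin{equation}\label{model}
\lambda_j(t)=h_j(\eta_j(t)),\qquad \eta_j(t)=\langle\theta_j^*,x_j(t)\rangle,\qquad x_{j,k}(t)=\int_{[t-1,t)}\kappa_{j,k}(t-u)\dd N_k(u).
\end{equation}
Here $x_j=(x_{j,0},\dots,x_{j,p})$ with $x_{j,0}=1$, and $\theta_j^*=(\mu_j^*,\beta_j^*)\in\R^{p+1}$. The history up to time $-2$ is locally finite, unobserved and otherwise arbitrary. The two time units before $0$ serve only to compute covariates. The nonzero entries of the transfer matrix $B^*=(\beta^*_{j,k})$ are the edges of the local independence graph \citep{Didelez,LWL}.

\begin{define}[corrupted record]
An $\epsilon$-record is a family $\tilde N_1,\dots,\tilde N_p$ of finite subsets of $(-2,T]$ such that, for every $k$, the set $\tilde N_k$ is obtained from the events of $N_k$ in $(-2,T]$ by at most $\epsilon T$ insertions and deletions. We call these operations edits.
\end{define}

The statistician sees only an $\epsilon$-record. The edits may depend on the parameters and on the entire trajectory, including its future. Moving an event counts as two edits. We put $n_k(t)=N_k([t-1,t))$, and write $\tilde n_k$ and $\tilde x_j$ for the versions of $n_k$ and $x_j$ computed from the record.

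\section{Estimation}

We construct the estimator in Section \ref{S31}, check its conditions on examples in Section \ref{S32}, and state the guarantees in Section \ref{S33}.

\subsection{Our Method}\label{S31}

Let $K\ge1$ be a known constant.

\begin{assumption}\label{A1}
(1) Each $h_j$ is three times continuously differentiable, $0<h_j\le K$, $h_j'(0)\ge1/K$, and $|h_j''|\vee|h_j'''|\le Kh_j'$.

(2) Each $\kappa_{j,k}$ is measurable, vanishes outside $(0,1]$ and satisfies $|\kappa_{j,k}|\le K$. There is a measurable function $g>0$ such that $g\le\kappa_{j,k}\le Kg$ on $(0,1/K]$ for all $j,k$.
\end{assumption}

Let $\Theta=\{\theta\in\R^{p+1}:\|\theta\|_1\le K\}$ and $H_j'=h_j$. The first stage minimizes the weighted loss of \citet{LWL} with a particular weight:
\begin{equation}\label{pilot}
\check\theta_j\in\argmin_{\theta\in\Theta}L_j(\theta),\qquad
L_j(\theta)=\av e^{-\tilde n_j}\Big\{H_j(\langle\theta,\tilde x_j\rangle)\dd t-\langle\theta,\tilde x_j\rangle\dd\tilde N_j\Big\}.
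\end{equation}
With this weight, a burst of events on node $j$ has bounded total mass. Put
\[
\check\eta_m=\langle\check\theta_m,\tilde x_m\rangle,\qquad \check\Lambda_m^\sigma(t)=\int_{t-\sigma}^t h_m(\check\eta_m(u))\dd u,\qquad \delta=\frac{e^{-3K^4}}{4K^8}.
\]

For the second stage, fix a row $j$, and let $\check b_m=K^2|\check\beta_{j,m}|+\I(m=j)$ and $\check\omega_m=e^{-\check b_m}$. For $k\in[p]$ define
\begin{equation}\label{instr}
\check Z=\exp\Big\{\sum_{m=1}^p\big(-\check b_m\tilde n_m+(1-\check\omega_m)\check\Lambda^1_m\big)\Big\},\qquad
\check V_k(t)=1-\I\big\{\tilde N_k([t-\delta,t))=0\big\}\,e^{\check\omega_k\check\Lambda_k^\delta(t)}.
\end{equation}
We use $\check Z\check V_k$ as an instrument in the linearized estimating function
\[
\Psi_{j,k}(\theta)=\av\check Z\check V_k\Big\{\frac{\mathrm{d}\tilde N_j-h_j(\check\eta_j)\dd t}{h_j'(\check\eta_j)}-\langle\theta-\check\theta_j,\tilde x_j\rangle\dd t\Big\}.
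\]
Our estimator is
\begin{equation}\label{final}
(\hat\mu_j,\hat\beta_j)=\hat\theta_j\in\argmin_{\theta\in\Theta}\Big\{L_j(\theta)+\max_{k\in[p]}|\Psi_{j,k}(\theta)|\Big\}.
\end{equation}
Since $\Psi_{j,k}$ is affine, both programs are convex. Neither involves $\epsilon$, the degree or the confidence level.

To interpret \eqref{instr}, suppose that the pilot and the record are exact. Then $\check Z$ is the likelihood ratio of an experiment that multiplies the intensity of each node $m$ by $\check\omega_m$ during the last unit of time. It is small when the parents of $j$ have fired often, which offsets the unbounded factor $1/h_j'$. The product $\check Z(1-\check V_k)$ is the likelihood ratio of the same experiment with node $k$ also silenced during the last $\delta$ units. The instrument is the difference of these two ratios, and over so short a time it measures mainly the direct effect of node $k$.

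\subsection{Examples}\label{S32}

The ratios $|h''|/h'$ and $|h'''|/h'$ are at most $2$ for the arctangent link and at most $1$ for the logistic link. Both links therefore satisfy Assumption \ref{A1}(1), which permits $\inf h_j=0$. Truncated linear, exponential and rectangular kernels satisfy Assumption \ref{A1}(2) with a constant $g$. This covers every link and kernel used by \citet{LWL}. Kernels that vanish at the origin, such as a truncated $te^{-t}$, are covered by taking $g(t)$ proportional to $t$.

The proof in \citet{LWL} uses a concentration inequality of \citet{Chen}, whose Assumption 3 requires $\|h_j'\|_\infty\sum_k|\beta^*_{j,k}|\int|\kappa_{j,k}|<1$. For the block model in the first simulation setting of \citet{LWL}, this quantity is $(8/\pi)\cdot1.2\cdot0.5\approx1.53$. Our results allow any fixed value.

\subsection{Theoretical Guarantees}\label{S33}

\begin{assumption}\label{A2}
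$\|\theta_j^*\|_1\le K$ for every $j$, and $\sum_j|\beta_{j,k}^*|\le K$ for every $k$.
\end{assumption}

This bounds the total influence that a node receives and the total influence that it sends. It does not restrict the number of edges.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, there is a constant $C_1\ge1$, depending only on $K$ and $g$, with the following property. For every $\alpha\in(0,1/2]$, with probability at least $1-\alpha$, simultaneously for all $\epsilon\ge0$ and all $\epsilon$-records, the estimator \eqref{final} satisfies
\[
\max_{j,k\in[p]}|\hat\beta_{j,k}-\beta_{j,k}^*|\le C_1\rho,\qquad \rho=\sqrt{\frac{\log(p/\alpha)}T}+\epsilon.
\]
\end{theorem}

Bounds in other norms follow by thresholding. Let $\hat\beta^{\thr}_{j,k}=\hat\beta_{j,k}\I(|\hat\beta_{j,k}|>\gamma)$, and let $\hat\mu_j^{\thr}$ minimize $L_j(\mu,\hat\beta_j^{\thr})$ over $|\mu|\le K$. Let $s$ be the largest and $\bar s$ the average number of nonzero entries in a row of $B^*$.

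\begin{corollary}\label{cor}
On the event of Theorem \ref{main}, if $\gamma\ge2C_1\rho$, then for all $q\in[1,\infty]$,
\begin{gather*}
\max_j\|\hat\beta_j^{\thr}-\beta_j^*\|_q\le2\gamma\min(s,K/\gamma)^{1/q},\qquad
p^{-1/2}\|\hat B^{\thr}-B^*\|_F\le2\gamma\sqrt{\bar s},\\
\max_j|\hat\mu_j^{\thr}-\mu_j^*|\le C(s+1)\gamma.
\end{gather*}
Moreover, $\hat B^{\thr}$ has no false edge, and it contains every edge with $|\beta^*_{j,k}|>2\gamma$, with the correct sign.
\end{corollary}

Taking $\epsilon=0$ and $\alpha=(p\vee T)^{-\tau}$ recovers both rates of \citet{LWL} for the transfer matrix, with the average degree in place of the maximum degree in the Frobenius bound. For the intercepts we recover their $\|\cdot\|_\infty$ rate. We do not claim their Frobenius rate for the intercepts; their proof centers the covariates, which changes that parameter. If the nonzero entries of $B^*$ have size at least $\beta_{\min}$, then $\gamma=\beta_{\min}/3$ recovers the signed graph as soon as
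\[
T\ge C\beta_{\min}^{-2}\log(p/\alpha)\qquad\text{and}\qquad\epsilon\le c\beta_{\min}.
\]

The entrywise and row-wise rates for $B^*$ cannot be improved.

\begin{theorem}\label{lower}
Let all nodes share a link $h$ and a kernel $\kappa$ satisfying Assumption \ref{A1}. Let $p$ exceed an absolute constant, $1\le s\le\sqrt p$, $q\in[1,\infty]$ and $\rho_0=\sqrt{\log p/T}+\epsilon\le1$. For every estimator $\hat B$, there are a stationary model satisfying Assumption \ref{A2} with at most $s$ edges, and a randomized rule producing an $\epsilon$-record, such that with probability at least $1/4$,
\[
\max_j\|\hat\beta_j-\beta_j^*\|_q\ge c\rho_0\min(s,1/\rho_0)^{1/q}.
\]
\end{theorem}

\section{Implementation}

In practice the two programs are solved approximately. Call a point of $\Theta$ a $\varrho$-minimizer if its objective value is within $\varrho$ of the minimum. For example, if quadrature approximates an objective uniformly within $\varrho/2$, then a minimizer of the approximation is a $\varrho$-minimizer.

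\begin{proposition}\label{impl}
If \eqref{pilot} and \eqref{final} are replaced by $\varrho$-minimizers, Theorem \ref{main} holds with $\rho+\varrho$ in place of $\rho$. In particular, its rate is attained by running $T$ steps of entropic mirror descent on each program.
\end{proposition}

\section{Conclusion and Future Work}

For networks with bounded weighted degrees, the minimax entrywise error in a temporal point process graphical model is of order $\sqrt{\log p/T}+\epsilon$, and convex programming attains it from any initial history.

Several questions remain. Our constants grow very fast with $K$ and our value of $\delta$ is conservative, so a practical version would choose $\delta$ from the data; we report no numerical experiments. The bound on column sums excludes nodes with many strong outgoing edges, and we use it to control how a perturbation spreads. Finally, Theorem \ref{lower} concerns the worst row, and does not determine the optimal dependence on $\epsilon$ in the normalized Frobenius norm.

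\appendix
\section{Appendix}

The proof of Theorem \ref{main} has three steps. Lemma \ref{geom} shows that the exact instruments give a diagonally dominant system. Theorem \ref{rsc} shows that the loss keeps its curvature on a corrupted record, so that the pilot has squared error $O(\rho)$. Theorem \ref{score} shows that this error enters the second stage only through its square. We first fix notation and state these results.

\emph{Embedding.} Let $r=\sqrt{\log(p/\alpha)/T}$, so that $\rho=r+\epsilon$ and $1/T\le r^2$. As $\Theta$ is bounded, we may assume $\rho\le1$. Throughout, $\check\theta_j$ and $\hat\theta_j$ may be any $\rho$-minimizers. Following \citet{BM}, we realize $N_m$ as the times of the points of $\Pi_m$ under the graph of $\lambda_m$. Here $\Pi_1,\dots,\Pi_p$ are unit-rate Poisson measures on $(-2,T]\times[0,K]$, independent of each other and of the initial history. Let $(\cF_t)$ be the filtration generated by these objects, and put $\mathrm{d}M_j=\mathrm{d}N_j-\lambda_j\dd t$.

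For $i\in[T]$ let $I_i=(i-1,i]$ and $\pi_{m,i}=\Pi_m((i-3,i]\times[0,K])$. The variables $\pi_{1,i},\dots,\pi_{p,i}$ are independent Poisson$(3K)$, and are independent of $\cF_{i-3}$. For $t\in I_i$ we write $\E_t=\E[\,\cdot\mid\cF_{i-3}]$, realized by freezing the past and integrating over the later Poisson points. Processes inside $\E_t$ are evaluated at $t$ unless indicated, and coefficient vectors inside $\E_t$ are held fixed.

\emph{Truncation and edits.} Put $A=r^{-1/4}$ and
\[
\bar\pi_{m,i}=\pi_{m,i}\wedge A,\qquad \bar n_m=n_m\I(n_m\le A),\qquad \bar x_{j,m}=x_{j,m}\I(n_m\le A),\qquad \bar x_{j,0}=1.
\]
Let $e_{m,i}$ be $\pi_{m,i}\I(\pi_{m,i}>A)$ plus the number of edits of node $m$ in $(i-3,i]$. On $(i-2,i]$ we have $\bar n_m\le\bar\pi_{m,i}$. On the same interval, any two of $n_m,\tilde n_m,\bar n_m$ differ by at most $e_{m,i}$, and any two of $x_{j,m},\tilde x_{j,m},\bar x_{j,m}$ differ by at most $Ke_{m,i}$. Define
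\[
Q_j(\Delta)=\av\langle\Delta,\bar x_j\rangle^2\dd t.
\]
The $l$th event of node $j$ in $I_i$ has at least $l-1$ predecessors within one time unit. Hence
\begin{equation}\label{mass}
\int_{I_i}e^{-n_j}\dd N_j\le2,\qquad\int_{I_i}e^{-\tilde n_j}\dd\tilde N_j\le2.
\end{equation}

Let $\cE$ be the event of Lemma \ref{conc} in Section \ref{anc}. It has probability at least $1-\alpha$ and does not depend on the record. We call a process $R$ \emph{negligible} if $T^{-1}\sum_i\sup_{I_i}|R|\le C\rho$, and write $\cR$ for any such process. By \eqref{mass}, the integral of $|\cR|$ against $\mathrm{d}t$, $e^{-n_j}\mathrm{d}N_j$ or $e^{-\tilde n_j}\mathrm{d}\tilde N_j$ is $O(\rho T)$. On $\cE$, Lemma \ref{conc}(d) shows that a process is negligible if it is bounded on each $I_i$ by $\sum_m|a_m|e_{m,i}$ with $\|a\|_1\le C$. The vector $a$ may depend on the data.

\emph{Exact instruments.} Put $\Lambda_m^\sigma(t)=\int_{t-\sigma}^t\lambda_m\dd u$. For a row $j$, let $b_m=K^2|\beta^*_{j,m}|+\I(m=j)$ and $\omega_m=e^{-b_m}$. Define $Z$ and $V_k$ as in \eqref{instr}, using $b,\omega,N,\Lambda$. Since $\|b\|_1,\|\check b\|_1\le K^3+1$, the processes $Z,V_k,\check Z,\check V_k$ are bounded by $C$.

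Assumption \ref{A1}(1) gives $h_j'(x+y)\ge h_j'(x)e^{-K|y|}$. Integrating over $y<0$ gives $h_j\ge h_j'/K$. Therefore
\begin{equation}\label{link}
K^{-1}e^{-K|x|}\le h_j'(x)\le K^2,\qquad h_j(x)\ge K^{-2}e^{-K|x|},\qquad e^{-n_j}h_j'(\eta_j)\ge cZ.
\end{equation}
The last inequality uses $K|\eta_j|\le K^2+K^2\sum_m|\beta^*_{j,m}|n_m$.

\begin{lemma}\label{geom}
Fix $j\in[p]$ and $t\in(0,T]$, and let $J_{k,m}(t)=\E_t[ZV_kx_{j,m}]$. For every past, the following hold.

(a) $\E_tZ=1$, and for all $k\in[p]$ we have $J_{k,0}=0$ and
\[
J_{k,k}-\max\Big(\sum_{m\in[p]\setminus\{k\}}|J_{k,m}|,\ \sum_{m\in[p]\setminus\{k\}}|J_{m,k}|\Big)\ge c.
\]

(b) For $\Delta\in\R^{p+1}$ and $d=\langle\Delta,x_j\rangle$, we have $\E_t[Zd^2]\ge c\,(\E_td^2+\|\Delta_\circ\|_2^2)$.
\end{lemma}

\begin{theorem}\label{rsc}
On $\cE$, for every $\epsilon$-record, $j\in[p]$ and $\theta=\theta_j^*+\Delta\in\Theta$,
\[
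L_j(\theta)-L_j(\theta_j^*)\ge c\,\{Q_j(\Delta)+\|\Delta_\circ\|_2^2\}-C\rho.
\]
\end{theorem}

\begin{theorem}\label{score}
On $\cE$, for every $\epsilon$-record, $j\in[p]$ and $\theta=\theta_j^*+\Delta\in\Theta$,
\[
\max_k|\Psi_{j,k}(\theta_j^*)|\le C\rho,\qquad
\|\Delta_\circ\|_\infty\le C\Big\{\max_k|\Psi_{j,k}(\theta)|+Q_j(\Delta)+\rho\Big\}.
\]
\end{theorem}

\subsection{Proof of Lemma \ref{geom}}

We use Girsanov's theorem for point processes \citep[Chapter VI]{Bremaud} in the following form. Let $\phi_m(u)\in[0,1]$ be deterministic and equal to $1$ outside $[t-1,t)$. Given the past, the bounded variable
\[
\prod_m\Big[\prod_{u\in N_m}\phi_m(u)\Big]\exp\Big\{\int(1-\phi_m)\lambda_m\dd u\Big\}
\]
is the density of the law of the process whose $m$th intensity is $\phi_m$ times the functional \eqref{model} of its own history.

Thus $Z$ is the density of a process $N'$ with $\phi_m=\omega_m$ on $[t-1,t)$. Likewise $Z(1-V_k)$ is the density of a process $N''$ which has, in addition, $\phi_k=0$ on $[t-\delta,t)$. We construct $N'$ and $N''$ from the same Poisson measures as $N$, and mark their covariates and intensities with primes. Then $\E_tZ=1$, $J_{k,0}=0$ and $J_{k,m}=\E_t[x'_{j,m}-x''_{j,m}]$.

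\emph{Part (a).} The processes $N'$ and $N''$ agree before $t-\delta$. Points belonging to exactly one of $N'_m,N''_m$ arrive with intensity $|\lambda_m'-\lambda_m''|$. Let $\varphi_m(u)=\E_t|\lambda_m'(u)-\lambda_m''(u)|$. Let $\Gamma=K^3(|\beta^*_{m,l}|)_{m,l}$, whose row and column sums are at most $K^4$, and let $\mathbf 1_k$ be the $k$th unit vector. The links are $K^2$-Lipschitz and the kernels are bounded by $K$. So, coordinatewise on $[t-\delta,t)$,
\[
\varphi(u)\le K\mathbf 1_k+\Gamma\int_{t-\delta}^u\varphi(v)\dd v.
\]
Iteration gives $\varphi(u)\le Ke^{\delta\Gamma}\mathbf 1_k$. With $\bar g=\int_0^\delta g$, it follows for $m\ne k$ that
\[
|J_{k,m}|\le\int_{t-\delta}^t\kappa_{j,m}(t-u)\varphi_m(u)\dd u\le K^2\bar g\,(e^{\delta\Gamma}-\mathrm{Id})_{m,k}.
\]
Both off-diagonal sums in (a) are therefore at most
\[
K^2\bar g\,(e^{\delta K^4}-1)\le2K^6\delta\bar g=\tfrac12K^{-2}e^{-3K^4}\bar g.
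\]

For the diagonal, note that $\E_t|\eta_k'(u)|\le K^3$ on $[t-\delta,t)$, because the relevant windows lie after the conditioning time and all intensities are at most $K$. Also $\omega_k\ge e^{-2K^4}$. By \eqref{link} and Jensen's inequality, $\E_t\lambda_k'(u)\ge K^{-2}e^{-3K^4}$. Hence
\[
J_{k,k}=\int_{t-\delta}^t\kappa_{j,k}(t-u)\,\E_t\lambda_k'(u)\dd u\ge K^{-2}e^{-3K^4}\bar g,
\]
which proves (a).

\emph{Part (b).} For $k\ne l$, the variable $Z(1-V_k)(1-V_l)$ is the density obtained by silencing both nodes. Its mean is $1$, so $\E_t[ZV_kV_l]=0$. By (a), the symmetric part of $(J_{k,m})_{k,m\in[p]}$ has smallest eigenvalue at least $c$. The Cauchy--Schwarz inequality now gives
\[
c\|\Delta_\circ\|_2^2\le\E_t\Big[Z\Big(\sum_{k=1}^p\Delta_kV_k\Big)d\Big]\le C\|\Delta_\circ\|_2\,(\E_t[Zd^2])^{1/2}.
\]
Thus $\|\Delta_\circ\|_2^2\le C\E_t[Zd^2]$.

Next let $D(u)$ count, over all nodes, the points in $[t-1,u]$ that belong to exactly one of $N,N'$. By the bound on column sums, its intensity is at most $K\|b\|_1+K^4D(u-)$. Hence $\E_tD(u)^2\le C\int_{t-1}^u(1+\E_tD(v)^2)\dd v$, and Gronwall's inequality gives $\E_tD(t)^2\le C$. With $d'=\langle\Delta,x_j'\rangle$ we have $|d-d'|\le K\|\Delta_\circ\|_\infty D(t)$. Therefore
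\[
\E_td^2\le2\E_t[Zd^2]+C\|\Delta_\circ\|_2^2\le C\E_t[Zd^2].
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{rsc}}

Write $d=\langle\Delta,x_j\rangle$, $\bar d=\langle\Delta,\bar x_j\rangle$ and $Y_i=\sum_{m=1}^p|\Delta_m|(\bar\pi_{m,i}-\E\bar\pi_{m,i})$. Since $\|\Delta\|_1\le2K$,
\begin{equation}\label{env}
\sup_{I_i}|\bar d|\le6K^3+K|Y_i|.
\end{equation}

We first remove the edits. We have $\langle\theta,\tilde x_j\rangle=\eta_j+\bar d+\cR$ and $\langle\theta_j^*,\tilde x_j\rangle=\eta_j+\cR$, and $H_j$ is $K$-Lipschitz. So
\[
L_j(\theta)-L_j(\theta_j^*)=\av e^{-\tilde n_j}\Big\{[H_j(\eta_j+\bar d)-H_j(\eta_j)]\dd t-\bar d\dd\tilde N_j\Big\}+O(\rho).
\]
Replacing $(\tilde n_j,\tilde N_j)$ by $(n_j,N_j)$ affects at most $3\epsilon T$ intervals $I_i$. By \eqref{mass} and \eqref{env}, each contributes at most $C(1+|Y_i|)/T$. By the Cauchy--Schwarz inequality and Lemma \ref{conc}(c), the total change is $O(\rho+\sqrt\epsilon\|\Delta_\circ\|_2)$. Lemma \ref{conc}(b) then lets us replace $\mathrm{d}N_j$ by $\lambda_j\dd t$ at a cost $O(r)$. Moreover,
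\[
H_j(\eta_j+\bar d)-H_j(\eta_j)-h_j(\eta_j)\bar d\ge h_j'(\eta_j)\int_0^{|\bar d|}(|\bar d|-v)e^{-Kv}\dd v\ge c\,h_j'(\eta_j)\min(\bar d^2,|\bar d|).
\]
Together with \eqref{link}, this yields
\begin{equation}\label{breg}
L_j(\theta)-L_j(\theta_j^*)\ge\frac cT\int_0^TZ\min(\bar d^2,|\bar d|)\dd t-C\rho-C\sqrt\epsilon\|\Delta_\circ\|_2.
\end{equation}

We now bound the integral. For any $R\ge12K^3$ we have, on $I_i$,
\[
R\min(\bar d^2,|\bar d|)\ge\bar d^2-16K^4Y_i^4/R^2.
\]
This is clear if $|\bar d|\le R$. Otherwise \eqref{env} gives $K|Y_i|\ge|\bar d|/2$, and the right side is negative.

We apply Lemma \ref{conc}(a) and \eqref{trunc}, then Lemma \ref{geom}(b), and then \eqref{trunc} and Lemma \ref{conc}(a) again. This gives
\[
\av Z\bar d^2\dd t\ge\av\E_t[Zd^2]\dd t-Cr\ge c\,\{Q_j(\Delta)+\|\Delta_\circ\|_2^2\}-Cr.
\]
Since $Z\le C$, Lemma \ref{conc}(c) bounds the contribution of the $Y_i^4$ by $CR^{-2}(\|\Delta_\circ\|_2^2+r)$. Taking $R$ to be a large constant, we obtain
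\[
\av Z\min(\bar d^2,|\bar d|)\dd t\ge c\,\{Q_j(\Delta)+\|\Delta_\circ\|_2^2\}-Cr.
\]
Insert this in \eqref{breg} and absorb $\sqrt\epsilon\|\Delta_\circ\|_2$ by Young's inequality. \hfill$\Box$

\subsection{Proof of Theorem \ref{score}}

Let $\bar d_m=\langle\check\theta_m-\theta_m^*,\bar x_m\rangle$. Theorem \ref{rsc} gives, for every $m$,
\begin{equation}\label{pil}
\frac1T\int_{-1}^T\bar d_m^2\dd t+\|\check\beta_m-\beta_m^*\|_2^2\le C\rho.
\end{equation}
The extra interval $(-1,0]$ contributes at most $CA^2/T\le Cr$.

Fix $j$ and $k$, and define
\[
y=(\log Z+n_j,\ \eta_j,\ \omega_k\Lambda_k^\delta),\qquad
\check y=(\log\check Z+\tilde n_j,\ \check\eta_j,\ \check\omega_k\check\Lambda_k^\delta).
\]
By the choice of $b$ and $\check b$, both lie in the convex set $\{y:y_1+K|y_2|\le3K^4,\ 0\le y_3\le K\}$. For $\iota\in\{0,1\}$ put
\begin{equation}\label{fdef}
\psi_\iota(y)=e^{y_1}(1-\iota e^{y_3}),\qquad f_\iota(y)=\psi_\iota(y)/h_j'(y_2).
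\end{equation}
By Assumption \ref{A1}(1), the function $1/h_j'$ and its first two derivatives are bounded by $Ce^{K|y_2|}$. So $\psi_\iota$, $f_\iota$ and their derivatives up to order two are bounded by $C$ on this set. From now on $\iota=\iota(t)=\I\{N_k([t-\delta,t))=0\}$, so that $ZV_k=e^{-n_j}\psi_\iota(y)$.

Call $I_i$ \emph{clean} if nodes $j$ and $k$ have no edit in $(i-3,i]$. At most $6\epsilon T$ intervals are not clean. On a clean interval, $\tilde N_j=N_j$ and $\check Z\check V_k=e^{-n_j}\psi_\iota(\check y)$. On every interval, $|\check Z\check V_k|/h_j'(\check\eta_j)\le Ce^{-\tilde n_j}$.

\emph{Step 1: the form of $\check y-y$.} Let $\cG$ be the family of predictable processes defined in Section \ref{anc}. Call a process \emph{small} if it equals $F+\cR$, where
\[
F=\sum_{G\in\cG}a_GG,\qquad\sum_G|a_G|\le C,\qquad\av F^2\dd t\le C\rho.
\]
The coefficients are constant in time but may depend on the whole record. A linear combination of small processes is small if its coefficients have $\ell_1$ norm at most $C$. We claim that each coordinate of $\check y-y$ is small.

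We have $\check\eta_m-\eta_m=\bar d_m+R_m$, where $|R_m|\le K\sum_l(|\check\beta_{m,l}|+|\beta^*_{m,l}|)e_{l,i}$ on $(i-2,i]$. By \eqref{pil}, the second coordinate is small. Next,
\[
|h_m(\check\eta_m)-\lambda_m-h_m'(\eta_m)\bar d_m|\le C(\bar d_m^2+|R_m|).
\]
For $\sigma\in\{\delta,1\}$ and $t\in I_i$ we have $\int_{t-\sigma}^t\bar d_m^2\le\int_{i-2}^i\bar d_m^2$. By \eqref{pil}, it follows that
\[
\check\Lambda_m^\sigma-\Lambda_m^\sigma=\int_{t-\sigma}^th_m'(\eta_m)\bar d_m\dd u+\cR
\]
is small.

Let $a=\check b-b$. Then $\|a\|_1\le C$, and $\|a\|_2^2\le C\rho$ by \eqref{pil}. The third coordinate equals $\check\omega_k(\check\Lambda_k^\delta-\Lambda_k^\delta)+(\check\omega_k-\omega_k)\Lambda_k^\delta$. It is small because $|\check\omega_k-\omega_k|\le|a_k|$. The first coordinate equals
\[
-\sum_ma_m(\bar n_m-\Lambda_m^1)+\sum_m(\omega_m-\check\omega_m-a_m)\Lambda_m^1+\sum_m(1-\check\omega_m)(\check\Lambda_m^1-\Lambda_m^1)+\cR.
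\]
The third sum is small because $\sum_m(1-\check\omega_m)\le\|\check b\|_1\le C$. The coefficients of the second sum satisfy $|\omega_m-\check\omega_m-a_m|\le|a_m|(b_m+\check b_m)$, so their $\ell_1$ norm is $O(\sqrt\rho)$, and this sum is small. For the first sum, orthogonality of the martingales $M_m$ gives
\[
\E_t\Big\{\sum_ma_m(n_m-\Lambda_m^1)\Big\}^2\le K\|a\|_2^2
\]
for every fixed vector $a$. By \eqref{trunc} and Lemma \ref{conc}(a), the time average of the square of the first sum is $O(\|a\|_2^2+r)$, uniformly over $\|a\|_1\le C$. This proves the claim.

Write $\check y_l-y_l=F_l+\cR$ for $l=1,2,3$, and $|F|^2=\sum_lF_l^2$. We will use the elementary inequality
\begin{equation}\label{elem}
\min\{(u+v)^2,u+v\}\le4u^2+2v,\qquad u,v\ge0.
\end{equation}

\emph{Step 2: the value at the truth.} Let $z=\langle\theta_j^*-\check\theta_j,\tilde x_j\rangle=-\bar d_j+\cR$. Then $h_j(\check\eta_j+z)=\lambda_j+\cR$, and
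\[
|h_j(\check\eta_j)+h_j'(\check\eta_j)z-h_j(\check\eta_j+z)|\le C\min(z^2,|z|)\le C(\bar d_j^2+|\cR|).
\]
Using \eqref{pil}, and then \eqref{mass} on the intervals that are not clean, we obtain
\[
\Psi_{j,k}(\theta_j^*)=\av\frac{\check Z\check V_k}{h_j'(\check\eta_j)}(\mathrm{d}\tilde N_j-\lambda_j\dd t)+O(\rho)=\av f_\iota(\check y)e^{-n_j}\dd M_j+O(\rho).
\]
The last integral is a pathwise Stieltjes integral, since $\check y$ need not be predictable. The first two derivatives of $f_\iota$ are bounded, so Taylor's formula and \eqref{elem} give
\[
f_\iota(\check y)=f_\iota(y)+\sum_{l=1}^3\partial_lf_\iota(y)F_l+O(|F|^2+|\cR|).
\]
The processes $f_\iota(y)$ and $\partial_lf_\iota(y)$ are predictable and do not involve the record. After expanding $F_l$ over $\cG$, Lemma \ref{conc}(b) bounds the contribution of the first two terms by $Cr$. The same lemma gives
\[
\av|F|^2e^{-n_j}(\mathrm{d}N_j+\lambda_j\dd t)\le\frac{2K}T\int_0^T|F|^2\dd t+Cr\le C\rho.
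\]
Hence $|\Psi_{j,k}(\theta_j^*)|\le C\rho$.

\emph{Step 3: inversion.} On clean intervals, $(\check Z\check V_k-ZV_k)^2\le C\min(1,\|\check y-y\|_2^2)\le C(|F|^2+|\cR|)$. On the other intervals the difference is bounded. Its mean square over $(0,T]$ is therefore $O(\rho)$. By the Cauchy--Schwarz inequality,
\[
\Psi_{j,k}(\theta_j^*)-\Psi_{j,k}(\theta)=\av\check Z\check V_k\langle\Delta,\tilde x_j\rangle\dd t=\av ZV_k\langle\Delta,\bar x_j\rangle\dd t+O\Big(\rho+\sqrt{\rho\,Q_j(\Delta)}\Big).
\]
By Lemma \ref{conc}(a), \eqref{trunc} and $J_{k,0}=0$, the last integral equals
\[
\av\sum_{m=1}^pJ_{k,m}(t)\Delta_m\dd t+O(r).
\]
Choose $k$ with $|\Delta_k|=\|\Delta_\circ\|_\infty$. By Lemma \ref{geom}(a), for every $t$ the integrand has the sign of $\Delta_k$ and modulus at least $c|\Delta_k|$. Together with Step 2, this proves the second bound. \hfill$\Box$

\subsection{Proofs of Theorem \ref{main}, Corollary \ref{cor} and Proposition \ref{impl}}

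\emph{Theorem \ref{main}.} Work on $\cE$ and let $\Delta=\hat\theta_j-\theta_j^*$. Compare the objective \eqref{final} at $\hat\theta_j$ and at $\theta_j^*$. Theorem \ref{rsc} and the first bound of Theorem \ref{score} give
\[
c\,Q_j(\Delta)+\max_k|\Psi_{j,k}(\hat\theta_j)|\le C\rho.
\]
The second bound of Theorem \ref{score} then gives $\|\Delta_\circ\|_\infty\le C\rho$. \hfill$\Box$

\medskip\noindent
\emph{Corollary \ref{cor}.} Every entry of $\hat B$ has error at most $\gamma/2$. A retained entry thus has $|\beta^*_{j,k}|>\gamma/2$, and a discarded one has $|\beta^*_{j,k}|\le3\gamma/2$. In both cases $|\hat\beta^{\thr}_{j,k}-\beta^*_{j,k}|\le\min(|\beta^*_{j,k}|,2\gamma)$. All claims about $\hat B^{\thr}$ follow from this and $\|\beta_j^*\|_1\le K$.

For the intercept, we may assume that $r$ is below a small constant, as the claim is otherwise trivial. Put $z=\mu-\mu_j^*$, so $|z|\le2K$. By \eqref{mass}, Lemma \ref{conc}(b,d) and $\|\hat\beta_j^{\thr}-\beta_j^*\|_1\le2s\gamma$,
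\[
\partial_\mu L_j(\mu,\hat\beta_j^{\thr})=\av e^{-n_j}\{h_j(\eta_j+z)-h_j(\eta_j)\}\dd t+O(\rho+s\gamma).
\]
The integral has the sign of $z$. By \eqref{link} its modulus is at least $c|z|T^{-1}\int_0^TZ\dd t$. This is at least $c|z|/2$, by $\E_tZ=1$ and Lemma \ref{conc}(a). At the minimizer $z\,\partial_\mu L_j\le0$, so $|z|\le C(\rho+s\gamma)$. \hfill$\Box$

\medskip\noindent
\emph{Proposition \ref{impl}.} The proofs above allow $\rho$-minimizers, and an $\epsilon$-record is also an $(\epsilon+\varrho)$-record. This gives the first claim.

By \eqref{mass}, the partial derivatives of $L_j$ and $\Psi_{j,k}$ are bounded by $C\max_mT^{-1}\sum_i(1+\pi_{m,i}+e_{m,i})$, which is $O(1)$ on $\cE$. Both objectives are thus $C$-Lipschitz in $\ell_1$. The set $\Theta$ is the image of a simplex with $2(p+1)$ vertices. For such a problem, $T$ steps of entropic mirror descent reach accuracy $C\sqrt{\log p/T}\le Cr$ \citep{BT}. \hfill$\Box$

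\subsection{Proof of Theorem \ref{lower}}

Replace $s$ by $\min(s,\lfloor1/\rho_0\rfloor)$. Put $\beta=c_0\rho_0$, where the small constant $c_0$ is chosen last. For $S\subset\{2,\dots,p\}$ with $|S|=s$, let $P_S$ be the stationary model with
\[
\beta^*_{1,k}=\beta\,\I(k\in S),\qquad\mu_1^*=-s\beta h(0)\int_0^1\kappa,
\]
and all other parameters zero. Assumption \ref{A2} holds for small $c_0$. Nodes $2,\dots,p$ are independent Poisson processes of rate $h(0)$, so $\E\eta_1=0$ and $\E\eta_1^2\le Cs\beta^2$.

Let $P_0$ be the model with all parameters zero. The likelihood formula and the inequality $x\log(x/y)-x+y\le(x-y)^2/y$ show that, for observations on an interval of length $u$,
\begin{equation}\label{kl}
\KL(P_S\|P_0)\le u\,\E(\lambda_1-h(0))^2/h(0)\le Cs\beta^2u.
\end{equation}
Here we first reveal the Poisson nodes during the preceding time unit, which can only increase the divergence. Let $C_*\ge1$ be a constant to be fixed in Case 2.

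\emph{Case 1: $\epsilon\le C_*\sqrt{\log p/T}$.} We make no edits and use Fano's inequality on stars, as in \citet{Link}. The fraction of $s$-sets that share more than $s/2$ elements with a given one is at most $2^s(s/(p-1))^{s/2}\le p^{-s/8}$. Greedy selection gives at least $p^{s/8}$ sets whose pairwise symmetric differences have size at least $s$. The corresponding first rows are $\beta s^{1/q}$-separated in $\ell_q$. By \eqref{kl}, each divergence from $P_0$ is at most $Cc_0^2(1+C_*)^2s\log p$. For small $c_0$, Fano's inequality gives an error of at least $\beta s^{1/q}/2$ with probability at least $1/2$.

\emph{Case 2: $\epsilon>C_*\sqrt{\log p/T}$.} We edit the parents so that they become independent of node $1$. Take $C_*^2\ge16K$, and cut $(-2,T]$ into $n=\lceil\epsilon T/(16K)\rceil$ pieces of equal length $u$. Since $\epsilon T\ge\epsilon^2T\ge16K$, we have $n\le\epsilon T/(8K)$ and $8\le u\le48K/\epsilon$.

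Delete all events in the first time unit of every piece. The deletions on one node are dominated by a Poisson variable of mean $\epsilon T/8$, so they exceed $\epsilon T/2$ with probability at most $e^{-\epsilon T/4}$. The configurations on the remaining blocks are independent, because the memory has length one and the parents are Poisson.

We use the following transportation inequality of \citet{Ma}. Let $P$ be the law of a Poisson process with finite total intensity $v$. Let $W_1$ be the Wasserstein distance whose cost is the number of insertions and deletions. Then for every law $P'$ and every $z>0$,
\[
z\,W_1(P',P)\le\KL(P'\|P)+v(e^z-z-1).
\]

On one block, let $X$ be the configuration of node $1$ and $Y$ that of the nodes in $S$. The mutual information of $X$ and $Y$ is at most $Cs\beta^2u$, by \eqref{kl} and because $P_0$ is a product law. Apply the inequality to the law of $Y$ given $X$, with $z=\beta$ and $v\le Ksu$, and average over $X$. This yields a configuration $Y'$ that has the Poisson law of $Y$, is independent of $X$, and differs from $Y$ by at most $Cs\beta u$ edits in expectation.

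The laws of $(X,Y)$ and $(X,Y')$ are invariant under permutations of $S$. Averaging the coupling over these permutations, we may assume that the number $\xi$ of edits on each single parent has $\E\xi\le C\beta u$. The adversary draws $Y'$ given $(X,Y)$, independently on each block, and reports $Y'$ in place of $Y$. The law of the resulting record does not depend on $S$.

It remains to check the budget. We have $\xi\le\zeta$, where $\zeta$ is a sum of two Poisson counts with means at most $Ku$. By the Cauchy--Schwarz inequality, $\E e^{3\zeta}\le\exp(Ke^6u)$. Put $z=1/(2Ke^6u)$. If $\zeta\le Ke^6u$, then $e^{z\xi}\le2$. Otherwise $\xi e^{z\xi}\le\exp(3\zeta-Ke^6u)$. Hence
\[
\E e^{z\xi}\le1+z\,\E[\xi e^{z\xi}]\le\exp\{z(2\E\xi+1)\}.
\]
As $\beta\le2c_0\epsilon$, we have $2n\E\xi\le\epsilon T/8$ for small $c_0$. Also $n\le\epsilon T/8$. By independence of the blocks, these edits exceed $\epsilon T/2$ on a given parent with probability at most $e^{-z\epsilon T/4}\le e^{-c\epsilon^2T}$, where $c$ depends only on $K$.

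So some node exceeds the budget $\epsilon T$ with probability at most $2pe^{-c\epsilon^2T}$, which is at most $1/8$ if $C_*$ is large. In that event the adversary makes no edits at all. For two disjoint sets $S,S'$, the laws of the records are then within $1/4$ in total variation, while the first rows are $\beta s^{1/q}$-separated. Under one of the two models, the error is at least $\beta s^{1/q}/2$ with probability at least $3/8$. \hfill$\Box$

\subsection{Ancillary Results}\label{anc}

On $I_i$ we have $|n_m-\bar n_m|\le\pi_{m,i}\I(\pi_{m,i}>A)\le r\pi_{m,i}^5$. Poisson$(3K)$ variables have moments of all orders. Hence, for $\|\Delta\|_1\le C$, $d=\langle\Delta,x_j\rangle$ and $\bar d=\langle\Delta,\bar x_j\rangle$,
\begin{equation}\label{trunc}
\E_t|d-\bar d|+\E_t|d^2-\bar d^2|+\E_t\Big\{\sum_{m=1}^p|\Delta_m||n_m-\bar n_m|\Big\}^2\le Cr.
\end{equation}

Let $\cG$ consist of the predictable processes
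\[
\bar n_m,\qquad\bar x_{m,l},\qquad\Lambda_m^\sigma,\qquad\int_{t-\sigma}^th_m'(\eta_m)\bar x_{m,l}\dd u,
\]
for $m\in[p]$, $0\le l\le p$ and $\sigma\in\{\delta,1\}$. It contains the constant $1$. Each member is bounded on every $I_i$ by $C(1+\bar\pi_{m',i})$ for one fixed index $m'$.

Let $\cW$ consist of $1$ and, for all $j,k$, the processes $Z$, $ZV_k$, $f_\iota(y)$ and $\partial_lf_\iota(y)$, $l=1,2,3$, from \eqref{fdef}. These are predictable and bounded by $C$. Both families have $O(p^2)$ members, and neither depends on the record or on the pilot.

\begin{lemma}\label{conc}
There is an event $\cE$ of probability at least $1-\alpha$ on which the following hold for all $w\in\cW$, $G,G'\in\cG$ and $j,m\in[p]$.

(a) $\big|\av(wGG'-\E_t[wGG'])\dd t\big|\le Cr$.

(b) $\big|\av wGG'e^{-n_j}\dd M_j\big|\le Cr$.

(c) If $\|a\|_1\le2K$ and $Y_i=\sum_la_l(\bar\pi_{l,i}-\E\bar\pi_{l,i})$, then $T^{-1}\sum_i(Y_i^2+Y_i^4)\le C(\|a\|_2^2+r)$.

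(d) $T^{-1}\sum_i\pi_{m,i}\le C$, and $T^{-1}\sum_ie_{m,i}\le C\rho$ for every $\epsilon$-record.
\end{lemma}

\noindent\emph{Proof.} Suppose that $X_i$ is $\cF_i$-measurable and $|X_i|\le C\prod_{l=1}^4(1+\bar\pi_{m_l,i})$ for fixed indices $m_1,\dots,m_4$. Then $|X_i|\le CA^4=C/r$ and $\E[X_i^2\mid\cF_{i-3}]\le C$. Along each residue class modulo $3$, the variables $X_i-\E[X_i\mid\cF_{i-3}]$ are martingale differences.

By the inequality of \citet{Freedman}, a martingale with increments bounded by $R$ and predictable variance at most $v$ exceeds $\sqrt{2vz}+2Rz/3$ in modulus with probability at most $2e^{-z}$. With $z=C\log(p/\alpha)=CTr^2$, we obtain
\begin{equation}\label{freed}
\Big|\sum_{i=1}^T\big(X_i-\E[X_i\mid\cF_{i-3}]\big)\Big|\le C(\sqrt{Tz}+z/r)\le CTr
\end{equation}
with probability at least $1-6e^{-z}$.

For (a), take $X_i=\int_{I_i}wGG'\dd t$. For (b), take $X_i=\int_{I_i}wGG'e^{-n_j}\dd M_j$. This variable obeys the required bound by \eqref{mass}, and has conditional mean zero.

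For (c), apply \eqref{freed} to all products of two or four of the variables $\bar\pi_{l,i}-\E\bar\pi_{l,i}$, and expand $Y_i^2$ and $Y_i^4$. Independence across $l$ gives $\E Y_i^2\le C\|a\|_2^2$ and $\E Y_i^4\le C\|a\|_2^4\le C\|a\|_2^2$.

For (d), let $\pi$ be Poisson$(3K)$. Then $\E\exp\{\pi\I(\pi>A)\}\le1+A^{-4}\E[\pi^4e^\pi]\le e^{Cr}$. Within a residue class the $\pi_{m,i}$ are independent. Chernoff's bound gives $\sum_i\pi_{m,i}\I(\pi_{m,i}>A)\le CTr+3z\le CTr$ with probability at least $1-3e^{-z}$. Each edit is counted in at most three of the $e_{m,i}$, which proves the second claim in (d). The first follows from the same bound and \eqref{freed} with $X_i=\bar\pi_{m,i}$.

We have used $O(p^7)$ inequalities, so a union bound completes the proof when the constant in $z$ is large enough. \hfill$\Box$

\end{document}
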